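# Exact Conformalization by a Secant Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction needs the fitted model at every candidate label. The main theorem of Li (NeurIPS 2024) states that, away from kinks, these fits form a $C^1$ path solving an explicit differential equation. We derive the path equation by subtracting the optimality conditions at two labels, which gives an exact linear system for the secant. The proof uses no Taylor remainder, generalized derivative or implicit function theorem. The printed statement needs a correction, since it fails for a one-variable lasso. We prove it unchanged for continuous paths on which each loss and regularizer has one active piece. For several active pieces we prove a corrected equation, together with a necessary and sufficient condition for the printed one to hold. Examples show that the added hypotheses cannot be dropped.

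## 1 Introduction

Conformal prediction [1] attaches a prediction set with finite-sample coverage to an estimator trained on exchangeable data. Its full version uses every observation for both fitting and calibration. The price is one fit per candidate label, and regression has a continuum of candidates.

Path following lowers this price by tracking the fit as the label moves. Lei [2] does so exactly for the lasso, and Ndiaye and Takeuchi [3] do so approximately for convex problems. Li [4, Theorem 3] gives a differential equation for piecewise differentiable objectives with affine constraints. The derivation follows the quadratic-model argument of Zhou and Wu [5], with a time variable as in Liu and Grigas [6]. It quotes two results of nonsmooth analysis, expands the objective in a series, differentiates a block of an inverse matrix, and then treats the remainder.

The shortest rigorous route we know to equations of this kind is Fiacco's [7], used for solution paths by Zhou and Lange [8] and Qu et al. [9]. It constructs a branch of primal–dual solutions by the implicit function theorem, identifies that branch with the minimizers, and differentiates. Geometric treatments [10, 11] first construct an active manifold. Table 1 lists these arguments.

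**Table 1:** Arguments for the smoothness of a solution path.

| Reference | Objective | Argument |
|---|---|---|
| [5] | Convex, affine penalties | Quadratic model of the increment |
| [4] | Piecewise smooth | Clarke calculus, quadratic model, remainder |
| [7, 8] | Smooth, with constraints | Implicit function theorem |
| [9] | Piecewise smooth | Clarke calculus, implicit function theorem |
| [10, 11] | Smooth loss, nonsmooth regularizer | Active manifold |
| This paper | Piecewise smooth | One subtraction along a chord |

The path, however, is already given to us by minimization. This raises a question:

*Can its derivative be read off from two of its points, without constructing a branch or a manifold?*

It can. Suppose the objective is smooth and the active constraints have matrix $\mathbf U$. At both points the gradient lies in the row space of $\mathbf U$. So does the difference $\bar{\mathbf H}\Delta\mathbf w+\bar{\mathbf b}\Delta z$ of the two gradients, where $\bar{\mathbf H},\bar{\mathbf b}$ are second derivatives averaged over the chord. Together with $\mathbf U\Delta\mathbf w=\mathbf 0$, this is an exact linear system for $\Delta\mathbf w/\Delta z$. The general case has the same proof.

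### 1.1 Contributions

**A short proof** Theorem 1 follows from one separating hyperplane and the fundamental theorem of calculus. Appendices A.1 and A.2 contain the whole argument. Of the three stages in Fiacco's route only the last remains. We need neither convexity, unique multipliers nor strict complementarity.

**The correct scope** The printed theorem is false in general (Section 4), so it cannot be proved literally. Theorem 2 proves it when no loss or regularizer has two active pieces, and characterizes its validity otherwise.

**Relation to known ideas** Differentiating through secants is the classical closing step in proofs of the implicit function theorem; see [12]. Our observation is that this step suffices here, even with redundant multipliers. The corrected equation is Fiacco's formula with ties between pieces treated as constraints, as they are in [9, 10]. The constant rank condition is of the kind used in [10, 13], and the multiplier formula comes from [8]. Lemma 1 is proved by the standard argument for minimax problems [14].

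## 2 Background

**Notation** We write $u=(\mathbf w,z)\in\mathbb R^p\times\mathbb R$. The operators $\nabla$ and $\nabla^2$ act on $\mathbf w$ only. Weights are held fixed under $\nabla$, $\nabla^2$ and $\partial_z$.

### 2.1 Model and assumptions

Append to the data $(\mathbf x_i,y_i)_{i\le n}$ a covariate $\mathbf x_{n+1}$ with candidate label $y_{n+1}=y_{n+1}(z)$. The surrogate objective of [4] is

$$
\mathcal E_z(\mathbf w)=\sum_{i=1}^{n+1}L_i\big(y_i,\eta_{\mathbf w}(\mathbf x_i)\big)+\sum_j\lambda_j\Omega_j(\mathbf w)+\rho\sum_i|g_i(\mathbf w)|+\rho\sum_j\max\{0,h_j(\mathbf w)\}, \tag{1}
$$

where $\lambda_j,\rho>0$ and $g_i,h_j$ are affine. We treat all summands alike and write $\mathcal E_z(\mathbf w)=\sum_a f_a(u)$.

**Assumption 1.** *Each $f_a$ is continuous and agrees at each point with one of finitely many selection functions $D_a^k$. Each $D_a^k$ and $\nabla D_a^k$ is $C^1$ in $u$.*

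This holds when the losses and regularizers are piecewise $C^2$, the predictor is $C^2$ in $\mathbf w$, and $y_{n+1}(\cdot)$ is $C^1$. The penalty terms have selections $\pm\rho g_i$ and $0,\rho h_j$. Assumption 2 of [4] is not needed.

**Definition 1** (Mixtures and Ties)**.** *The active set of $f_a$ at $u$ is $I_a(u)=\{k:D_a^k(u)=f_a(u)\}$. For real weights $\theta$ put*

$$
D_\theta=\sum_a\sum_{k\in I_a(u)}\theta_a^kD_a^k .
$$

*We call $D_\theta$ a mixture if $\sum_k\theta_a^k=1$ for every $a$, and a tie if $\sum_k\theta_a^k=0$ for every $a$.*

Ties form a vector space and vanish at $u$. Two mixtures differ by a tie. Each constraint function $g_i$ or $h_j$ that vanishes at $u$ is a tie.

### 2.2 Conformal prediction

Let $z(t)$ satisfy $\dot z=\xi(z)$ with $\xi$ continuous. Let $\mathbf w^\star(t)$ be a local minimizer of $\mathcal E_{z(t)}$, and put $u(t)=(\mathbf w^\star(t),z(t))$. In conformal prediction one takes the global minimizer and ranks the residual of the candidate among all $n+1$ residuals. The path $u(t)$ therefore determines the prediction set over the labels it visits.

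## 3 Main results

### 3.1 Optimality for the surrogate

**Lemma 1.** *If $\mathbf w$ is a local minimizer of $\mathcal E_z$, then some mixture with nonnegative weights satisfies*

$$
\nabla D_\theta(u)=\mathbf 0. \tag{2}
$$

This is condition (8) of [4]. A *solution of (2)* always means the weights of a mixture satisfying it.

### 3.2 Path characterization

Let $\mathcal N(t)\subseteq\mathbb R^p$ be the space of gradients of ties at $u(t)$.

**Definition 2** (Regular Point)**.** *A time $t_0$ is regular if $\mathbf w^\star$ is continuous at $t_0$, and the active sets $I_a(u(t))$ and $\dim\mathcal N(t)$ are constant near $t_0$.*

Choose ties $c_i=D_{\delta_i}$, $1\le i\le d$, whose gradients at $u(t_0)$ form a basis of $\mathcal N(t_0)$; possibly $d=0$. Let $\mathbf c=(c_1,\dots,c_d)^\top$, and let $\mathbf U$ have rows $\nabla c_i^\top$. For a mixture $D_\theta$ define

$$
\mathbf H=\nabla^2D_\theta,\quad \mathbf b=\partial_z\nabla D_\theta,\quad \mathbf e=\partial_z\mathbf c,\quad
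\mathbf K=\begin{bmatrix}\mathbf H&\mathbf U^\top\\ \mathbf U&\mathbf O\end{bmatrix}. \tag{3}
$$

When $\mathbf K$ is invertible, write $[\,\mathbf P\ \ \mathbf Q\,]$ for the first block row of $\mathbf K^{-1}$.

**Theorem 1.** *Let $t_0$ be regular, let $\theta_0$ solve (2) at $u(t_0)$, and let $\mathbf K$ be invertible at $(u(t_0),\theta_0)$. Then $\mathbf w^\star$ is $C^1$ near $t_0$ and*

$$
\dot{\mathbf w}^\star=-\xi(z)\,(\mathbf P\mathbf b+\mathbf Q\mathbf e). \tag{4}
$$

*The right side is evaluated at $u(t)$ and at the following $C^1$ solution of (2):*

$$
\hat\theta(t)=\theta_0+\sum_i\nu_i(t)\delta_i,\qquad
\nu(t)=-\big[(\mathbf U\mathbf U^\top)^{-1}\mathbf U\,\nabla D_{\theta_0}\big](u(t)). \tag{5}
$$

The weights (5) depend on $t$ only through $u(t)$, so (4) and $\dot z=\xi(z)$ form an autonomous system. Since $\hat\theta(t_0)=\theta_0$, weights that start positive stay positive nearby. Nearby times are again regular, so (4) also holds with any other solution of (2) that makes $\mathbf K$ invertible.

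### 3.3 The original equation & its scope

Let $\mathbf U_{\mathcal Z}$ have as rows the gradients of the vanishing $g_i$ and $h_j$. Define $\mathbf K_{\mathcal Z}$ and $\mathbf P_{\mathcal Z}$ as above, with $\mathbf U_{\mathcal Z}$ in place of $\mathbf U$. The penalty selections are affine, so $\mathbf H$ is the matrix $\tilde{\mathbf H}$ of [4]. Only the last loss depends on $z$.

Theorem 3 of [4] presupposes that $\mathbf K_{\mathcal Z}$ is invertible. It asserts that, away from kinks, $\mathbf w^\star$ is $C^1$ and

$$
\dot{\mathbf w}^\star=\Upsilon:=-\xi(z)\,\mathbf P_{\mathcal Z}\mathbf b
=-\sum_k\hat\theta^k_{L_{n+1}}\,\xi(z)\,\mathbf P_{\mathcal Z}\,\partial_z\nabla D^k_{L_{n+1}}. \tag{6}
$$

A kink in [4] is a time when a weight of a loss or regularizer reaches its bound, or the sign pattern of the constraints changes. We use only the consequence that, away from kinks, the active sets are locally constant; see Proposition 1(b).

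**Theorem 2.** *Let the active sets be constant on an open interval $J\ni t_0$.*

*(a) Suppose each loss and regularizer has one active selection, $\mathbf w^\star$ is continuous at $t_0$, and $\mathbf K_{\mathcal Z}$ is invertible there. Then $\mathbf w^\star$ is $C^1$ and satisfies (6) near $t_0$.*

*(b) Allow any number of active selections, and let $\dim\mathcal N(t)$ vary. Suppose $\mathbf w^\star$ and a solution $\hat\theta$ of (2) are continuous on $J$. Suppose $\mathbf K_{\mathcal Z}$ and $\mathbf K$ are invertible on $J$, with $\mathbf c$ chosen afresh at each time. Then $\mathbf w^\star$ is differentiable and satisfies (4). It is $C^1$ and satisfies (6) on $J$ if and only if, along the path,*

$$
\nabla\tau^\top\Upsilon+\xi(z)\,\partial_z\tau=0\quad\text{for every tie }\tau. \tag{7}
$$

*(c) If the active selections are convex in $\mathbf w$ and $\hat\theta\ge0$, then invertibility of $\mathbf K_{\mathcal Z}$ implies that of $\mathbf K$.*

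Thus, under the hypotheses of (b), the printed equation is right exactly when its vector field is tangent to all ties.

The next statement connects our hypotheses to those of [4]. It is not used in proving either theorem.

**Proposition 1.** *(a) Let $\mathbf w^\star(t)$ be global minimizers, with the minimizer at $t_0$ unique. If they are bounded near $t_0$, or every $\mathcal E_z$ is convex, then $\mathbf w^\star$ is continuous at $t_0$.*

*(b) Let $\mathbf w^\star$ be continuous at $t_0$. If no nonnegative solution of (2) at $t_0$ has a zero weight in term $a$, then $I_a(u(t))$ is constant near $t_0$. If this holds for every term, penalties included, then $t_0$ is regular.*

So for a convex problem with convex selections, a unique minimizer and no weight at its bound, Theorem 1 needs only the invertibility presupposed in [4]. The dimension condition is also automatic whenever the active sets are constant and the ties are affine. This covers the lasso, the fused lasso on any graph, and linear quantile regression, even when the weights are not unique.

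## 4 Examples

Throughout, $y_{n+1}(z)=z=t$, and there are no constraints.

**Lasso** Let $\mathcal E_z(w)=\frac12w^2+\frac12(z-w)^2+|w|$. For $|z|<1$ the minimizer is $w^\star=0$. The weights of $\pm w$ are $(1\pm z)/2\in(0,1)$, so there is no kink. Here $\mathbf H=2$ and $\mathbf b=-1$, and (6) gives the wrong value $\dot w^\star=1/2$. With the tie $c=w$ we have $\mathbf P=0$ and $\mathbf e=0$, and (4) gives $0$.

The discrepancy arises in equation (31) of [4]. The increment there preserves the active constraints, but not the equalities between active selections.

**Absolute loss** Let

$$
\mathcal E_z(\mathbf w)=|w_1|+|z-w_2|+\big(|w_3|+\tfrac12\|\mathbf w\|^2\big).
$$

For $|z|<1$ we have $\mathbf w^\star=(0,z,0)$. Each of the three terms has two essentially active selections with positive weights, so Assumption 2 of [4] holds literally. Since $\mathbf H=\mathbf I$ and $\mathbf b=\mathbf 0$, equation (6) predicts no motion. With $\mathbf c=(w_1,w_2-z,w_3)$ we get $\mathbf Q=\mathbf I$, and (4) gives $(0,1,0)$. Enlarging $\mathbf U_{\mathcal Z}$ is therefore not enough: the term $\mathbf Q\mathbf e$ is also needed.

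The remaining examples show that the hypotheses of Theorem 1 cannot be dropped.

**Continuity** The global minimizer of $(w^2-1)^2-zw$ jumps at $z=0$, although no active set changes and $\mathbf H=8$ there.

**Invertibility** Let $\mathcal E_z=\frac14w_1^4-zw_1+w_1w_2+w_2^2+|w_2|$ with $|z|<1/4$. Minimizing over $w_2$ leaves $\frac14w_1^4-zw_1-\frac14(|w_1|-1)_+^2$. For $|w_1|>1$ this is at least $(\frac14-|z|)|w_1|>0$. Hence $\mathbf w^\star=(z^{1/3},0)$, which is not differentiable at $0$. At that point the weights are $(\frac12,\frac12)$ and $\mathbf K_{\mathcal Z}=\mathbf H$ has determinant $-1$, but $\mathbf K$ is singular.

**Dimension** Let $\mathcal E_z(w)=|w^2-z^2|+w^4-w^3$ with $|z|<1$. A negative $w$ is worse than $-w$. In the variable $v=w^2$, the smooth part $v^2-v^{3/2}$ has slope above $-1$ everywhere and below $1$ on $[0,1]$. Hence $w^\star=|z|$. Both selections stay active, and the weights $(\frac34,\frac14)$ solve (2) at $z=0$ with $\mathbf K=1$. Only the dimension condition fails.

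## 5 Conclusion

The equation of the conformal path is the limit of an exact identity between two of its points. The identity also shows what the equation must contain: one row for each independent tie, whether it comes from a constraint, a regularizer or a loss. Our results are local. They do not address the number of kinks, continuation through a kink, or the experiments of [4].

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Consider the finitely many sums $S=\sum_aD_a^{k_a}$ with $k_a\in I_a(u)$. All of them equal the objective at $u$. Inactive selections stay inactive nearby, so at each nearby point the objective equals one of these sums.

If $\mathbf 0$ were outside the convex hull of the vectors $\nabla S(u)$, a separating hyperplane would give a direction in which every $S$ strictly decreases. Then $\mathcal E_z$ would strictly decrease too, contradicting minimality. So some convex combination of the sums has zero gradient at $u$. It is a mixture with nonnegative weights. □

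### A.2 Proof of Theorem 1

*Proof.* **Weights.** For $t$ near $t_0$, the $d$ rows of $\mathbf U(u(t))$ remain independent, so they form a basis of $\mathcal N(t)$. Every mixture differs by a tie from the one that Lemma 1 gives at time $t$. Hence

$$
\nabla D_\theta(u(t))\in\mathcal N(t)=\operatorname{range}\mathbf U(u(t))^\top\quad\text{for every mixture }D_\theta. \tag{8}
$$

Taking $\theta=\theta_0$ gives $\nabla D_{\theta_0}=-\mathbf U^\top\nu$ at $u(t)$, so the weights (5) solve (2). They are a $C^1$ function of $u(t)$ and equal $\theta_0$ at $t_0$.

**Secant.** Take $t,t'$ near $t_0$. Write $u(t')-u(t)=(\Delta\mathbf w,\Delta z)$, and fix $\theta=\hat\theta(t')$. The map $(\nabla D_\theta,\mathbf c)$ equals $(\mathbf 0,\mathbf 0)$ at $u(t')$. By (8), it equals $(\mathbf U(u(t))^\top\mu,\mathbf 0)$ at $u(t)$ for some $\mu$. Subtracting and applying the fundamental theorem of calculus gives

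$$
\underbrace{\begin{bmatrix}\bar{\mathbf H}&\mathbf U(u(t))^\top\\ \bar{\mathbf U}&\mathbf O\end{bmatrix}}_{\bar{\mathbf K}}
\begin{bmatrix}\Delta\mathbf w\\ \mu\end{bmatrix}
=-\Delta z\begin{bmatrix}\bar{\mathbf b}\\ \bar{\mathbf e}\end{bmatrix}. \tag{9}
$$

Here a bar on $\mathbf H,\mathbf U,\mathbf b,\mathbf e$ denotes the average over the straight segment from $u(t)$ to $u(t')$, with $\theta$ fixed.

**Limit.** As $t,t'\to t_0$, the matrix $\bar{\mathbf K}$ tends to the invertible matrix $\mathbf K(u(t_0),\theta_0)$. So for all $t,t'$ in a small interval about $t_0$, including $t'=t$, the inverse $\bar{\mathbf K}^{-1}$ exists and is bounded, as are $\bar{\mathbf b}$ and $\bar{\mathbf e}$. By (9), $\|\Delta\mathbf w\|\le C|\Delta z|$. Thus $\mathbf w^\star$, and with it $\hat\theta$, is continuous on that interval.

Now fix $t$, solve (9) for $\Delta\mathbf w$, divide by $t'-t$, and let $t'\to t$. Each average tends to its value at $(u(t),\hat\theta(t))$, which gives (4). The right side of (4) is continuous in $t$, so $\mathbf w^\star$ is $C^1$. By (5), so is $\hat\theta$. □

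### A.3 Proof of Theorem 2

*Proof.* (a) The ties are spanned by the vanishing $g_i$ and $h_j$. Their gradients are constant, and they are independent because $\mathbf K_{\mathcal Z}$ is invertible. So $t_0$ is regular, and we may take these functions as $\mathbf c$. Then $\mathbf K=\mathbf K_{\mathcal Z}$ and $\mathbf e=\mathbf 0$, and Theorem 1 gives (6).

(b) Fix $t$ and choose $\mathbf c$ there. The derivation of (9) needs the rows of $\mathbf U$ to span $\mathcal N(t)$ only at this one time. Continuity of $\mathbf w^\star$ and $\hat\theta$ is now assumed, so letting $t'\to t$ in (9) gives (4).

If (6) holds, differentiating $\tau(u(t))=0$ gives (7). Conversely, assume (7). The definition of $\Upsilon$ gives

$$
\mathbf H\Upsilon+\xi\mathbf b\in\operatorname{range}\mathbf U_{\mathcal Z}^\top\subseteq\operatorname{range}\mathbf U^\top,
$$

and (7) gives $\mathbf U\Upsilon+\xi\mathbf e=\mathbf 0$. So $\mathbf K(\Upsilon,\mu)=-\xi(\mathbf b,\mathbf e)$ for some $\mu$, and (4) yields $\dot{\mathbf w}^\star=\Upsilon$. Since $\Upsilon$ is continuous on $J$, the path is $C^1$.

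(c) Here $\mathbf H\succeq0$. Let $\mathbf K(\mathbf v,\mu)=\mathbf 0$. Then $\mathbf U\mathbf v=\mathbf 0$ and $\mathbf v^\top\mathbf H\mathbf v=0$, so $\mathbf U_{\mathcal Z}\mathbf v=\mathbf 0$ and $\mathbf H\mathbf v=\mathbf 0$. Thus $\mathbf K_{\mathcal Z}(\mathbf v,\mathbf 0)=\mathbf 0$, which forces $\mathbf v=\mathbf 0$. Independence of the rows of $\mathbf U$ then gives $\mu=\mathbf 0$. □

### A.4 Proof of Proposition 1

*Proof.* (a) Every limit point of $\mathbf w^\star(t)$ as $t\to t_0$ minimizes $\mathcal E_{z(t_0)}$, and so equals $\mathbf w^\star(t_0)$. This settles the bounded case.

On the unit sphere about $\mathbf w^\star(t_0)$ we have $\mathcal E_z>\mathcal E_z(\mathbf w^\star(t_0))$ for $z=z(t_0)$, and by compactness for all nearby $z$. In the convex case this keeps the minimizers inside the sphere, so they are bounded.

(b) Near $t_0$ every active set is contained in its value at $t_0$. Suppose the inclusion for $I_a$ is strict along a sequence of times tending to $t_0$. Pad the weights of Lemma 1 with zeros and pass to a convergent subsequence. The limit is a nonnegative solution of (2) at $t_0$ with a zero weight in term $a$, a contradiction.

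Now let the hypothesis hold for every term. Suppose a tie $D_\delta$ with $\delta\ne0$ has zero gradient at $u(t_0)$. Since $\delta$ has a negative entry, we can move a nonnegative solution of (2) along $\delta$ until a weight first vanishes, again a contradiction. So the linear map $\delta\mapsto\nabla D_\delta(u(t))$ on the weights of ties is injective at $t_0$, and hence nearby. Its range $\mathcal N(t)$ therefore has constant dimension. □
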